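\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bet}{\boldsymbol{\eta}}
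\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\BA}{\boldsymbol{A}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\BF}{\boldsymbol{F}}
\newcommand{\BJ}{\boldsymbol{J}}
\newcommand{\BM}{\boldsymbol{M}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}

\begin{document}
\title{\bf On the Optimality of All-to-All Coupling for\\
Phase Locking on Undirected Kuramoto Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additional edge can destroy synchronization in a network of Kuramoto oscillators, an effect known as Braess's paradox. We ask whether it can make an incomplete network outperform the all-to-all network, and how far a dense network can fall behind. For arbitrary natural frequencies and the same coupling per edge, we prove that no undirected network has a phase-locked state below the all-to-all critical coupling $K_*$, or one whose order parameter exceeds that of the stable all-to-all state. Conversely, suppose each oscillator is coupled to at least a fraction $\mu>1/2$ of the population. Then for every $K>K_*/(2\mu-1)$ there is a Lyapunov stable phase-locked state whose order parameter is at least that of the all-to-all state at coupling $(2\mu-1)K$. The factor $2\mu-1$ is sharp. Finally, we determine the connected networks whose critical coupling cannot be lowered by deleting edges, whatever the frequencies: they are exactly those in which every block is a complete graph.
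\end{abstract}

\section{Introduction}\label{s:intro}

Generators in a power grid, pacemaker cells and Josephson junctions can all settle on a common frequency although their individual frequencies differ. The standard model of this behavior goes back to Kuramoto~\cite{Kura75}; see~\cite{DB14,Strogatz00} for surveys. In its original form, each of $n$ oscillators interacts with all the others:
\begin{equation}\label{model:all}
\dot\theta_i=\omega_i-\frac Kn\sum_{j=1}^n\sin(\theta_i-\theta_j),\qquad 1\le i\le n.
\end{equation}
Here $\omega_i$ are the natural frequencies and $K>0$ is the coupling strength. The smallest $K$ at which~\eqref{model:all} has a phase-locked state is known exactly. We denote it by $K_*$.

On a network with symmetric adjacency matrix $\BA=(a_{ij})$, the model becomes
\begin{equation}\label{model:net}
\dot\theta_i=\omega_i-\frac Kn\sum_{j=1}^na_{ij}\sin(\theta_i-\theta_j),\qquad 1\le i\le n,
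\end{equation}
and no general formula for its critical coupling is available. Ling~\cite{Ling20} studied~\eqref{model:net} on dense networks, in which each vertex is adjacent to at least a fraction $\mu$ of the others. His sufficient conditions for locking improve as $\mu$ grows and are best for the complete graph. It is not clear that the true critical coupling is also best there, because adding an edge can destroy a locked state~\cite{WT12}. This leads to the question of the present paper:
\begin{equation}\label{question}
\begin{gathered}
\textit{For given frequencies, can a network synchronize better than the}\\
\textit{all-to-all network? How much worse can a dense network be?}
\end{gathered}
\end{equation}
We measure performance both by the critical coupling and by the order parameter of the locked state.

\subsection{The state of the art and our contribution}

The locked states of~\eqref{model:all} were described by Aeyels and Rogge~\cite{AR04}, Mirollo and Strogatz~\cite{MS05}, and Verwoerd and Mason~\cite{VM08}. D\"orfler and Bullo~\cite{DB11} proved that $K_*\le\omega_{\max}-\omega_{\min}$. Bronski, DeVille and Park~\cite{BDP12} showed that the frequency vectors admitting a stable locked state form a convex set, and~\cite{GGA26} recently derived explicit bounds from this fact. All of these results concern the complete graph.

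For general networks, locking conditions have been formulated through the graph Laplacian and its pseudoinverse~\cite{DCB13,JMB04,JB19}. They certify states in which adjacent phases differ by at most $\pi/2$. Such conditions cannot reach $K_*$ in general, even on the complete graph, since the phases of the critical all-to-all state may fill almost a half circle. The work closest to ours is~\cite{Ling20}. It shows that a dense network with $\mu>1/2$ has a stable locked state when
\begin{equation}\label{eq:ling}
(2\mu-1)K>\omega_{\max}-\omega_{\min},
\end{equation}
and that the stable state is unique under a stronger hypothesis. Most other work on dense networks treats identical oscillators and asks which density excludes spurious stable states~\cite{KST21,LZ26,LXB19,Taylor12}. The exact threshold for that problem was recently announced in~\cite{Crit26}.

Braess's paradox in oscillator networks was discovered by Witthaut and Timme~\cite{WT12}. Later works analyze particular topologies or predict which edges are harmful for given frequencies~\cite{AFHSU26,CJ16,MWT22}. For traffic on undirected two-terminal networks, Milchtaich~\cite{Mil06} proved that the networks immune to the paradox are the series-parallel ones. We know of no corresponding classification for the Kuramoto model, and of no earlier proof that the complete graph is immune.

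We answer~\eqref{question} for every $n$ and every choice of frequencies. First, all-to-all coupling is optimal in both senses among undirected networks with weights in $[-1,1]$. Second, for $\mu>1/2$, a dense network at coupling $K$ does at least as well as the all-to-all network at coupling $(2\mu-1)K$, provided $(2\mu-1)K>K_*$. For the existence of a Lyapunov stable state, this replaces the right side of~\eqref{eq:ling} by $K_*$. The resulting condition is exact at $\mu=1$ for all frequencies, and the factor $2\mu-1$ cannot be improved. Third, a connected network is immune to Braess's paradox if and only if all its blocks are complete.

\subsection{Organization}
Section~\ref{s:theorem} gives the definitions and states the three theorems. Section~\ref{s:examples} works out examples, including the one that proves sharpness. Section~\ref{s:proofs} contains the proofs.

\subsection{Notation}
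Vectors and matrices are written in boldface. We use $\lag\cdot,\cdot\rag$ for the Euclidean inner product and $\bone$ for the all-ones vector, and we set $\CH:=\{\bz\in\RR^n:\lag\bone,\bz\rag=0\}$. A network is a simple undirected graph, identified with its adjacency matrix. A \emph{block} of a connected graph is a maximal connected subgraph that has no cut vertex of its own.

We write $\bx\prec\by$ if $\by$ \emph{majorizes} $\bx$: the two vectors have the same sum, and for every $k$ the sum of any $k$ entries of $\bx$ is at most the sum of the $k$ largest entries of $\by$. In this case the entries of $\bx$ lie in $[\min_i y_i,\max_i y_i]$, and Karamata's inequality~\cite{MOA11} states that
\begin{equation}\label{eq:karamata}
\sum_i g(x_i)\ge\sum_i g(y_i)
\end{equation}
for every continuous concave function $g$ on this interval.

\section{Preliminaries and main theorems}\label{s:theorem}

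After passing to a rotating frame we may assume $\bomega\in\CH$, so that $\sum_i\theta_i$ is conserved. We also assume $\bomega\ne0$, since identical oscillators lock in phase at every coupling. Phases are regarded as real numbers. Put
\[
(\BF_{\BA}(\btheta))_i:=\frac1n\sum_{j=1}^na_{ij}\sin(\theta_i-\theta_j),
\]
and write $\BF$ for this map on the complete graph. The phase-locked, or frequency-synchronized, states of~\eqref{model:net} are its equilibria, that is, the solutions of $\BF_{\BA}(\btheta)=\bomega/K$. The system is the gradient flow $\dot\btheta=-\nabla E(\btheta)$ of
\[
E(\btheta):=\frac Kn\sum_{i<j}a_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr)-\lag\bomega,\btheta\rag .
\]
The Hessian of $E$ is $\frac Kn\BJ_{\BA}(\btheta)$, where
\begin{equation}\label{def:J}
\bz^\top\BJ_{\BA}(\btheta)\bz=\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)(z_i-z_j)^2 .
\end{equation}

\begin{definition}[Stability]
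An equilibrium is stable if it is a local minimizer of $E$. It is exponentially stable if $\BJ_{\BA}(\btheta)$ is positive definite on $\CH$.
\end{definition}

Since $E$ is analytic, the first notion is equivalent to Lyapunov stability~\cite{AK06}. Exponential stability implies stability, and stability implies $\BJ_{\BA}(\btheta)\succeq0$.

\begin{definition}[Critical coupling and order parameter]
The critical coupling $K_c(\BA,\bomega)$ is the infimum of the $K>0$ for which~\eqref{model:net} has a stable equilibrium, with $\inf\emptyset=\infty$. The order parameter of $\btheta$ is $r(\btheta):=\bigl|\frac1n\sum_je^{\mi\theta_j}\bigr|$.
\end{definition}

\begin{definition}[Dense networks]
A network is $\mu$-dense if every vertex has at least $\mu n-1$ neighbors.
\end{definition}

As in~\cite{KST21}, this counts each vertex as coupled to itself. The condition is implied by the degree bound $\mu(n-1)$ of~\cite{Ling20}, so our results cover the networks considered there.

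The two benchmarks come from the all-to-all model. Its critical coupling is
\begin{equation}\label{def:Kstar}
K_*=K_*(\bomega):=\min_{u>\|\bomega\|_\infty}\ \frac{u^2}{\frac1n\sum_{i}\sqrt{u^2-\omega_i^2}} .
\end{equation}
For $K\ge K_*$, let $r_*(K)$ be the largest root of
\begin{equation}\label{def:rstar}
r^2=\frac1n\sum_{i=1}^n\sqrt{r^2-\omega_i^2/K^2}.
\end{equation}
For $K>K_*$ this is the order parameter of the stable equilibrium of~\eqref{model:all}. These facts are known~\cite{AR04,MS05,VM08}, and Lemma~\ref{lem:all} derives them in the form we need.

\begin{theorem}[All-to-all coupling is optimal]\label{thm:opt}
Let $\BA$ be any symmetric matrix with entries in $[-1,1]$.
\begin{enumerate}[(a)]
\item If $K<K_*$, then~\eqref{model:net} has no equilibrium. In fact, every solution satisfies
\[
\liminf_{t\to\infty}\ \frac1t\max_{i,j}\bigl(\theta_i(t)-\theta_j(t)\bigr)>0,
\]
even if $\BA=\BA(t)$ varies measurably in time among such matrices.
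\item If $K\ge K_*$, then every equilibrium, stable or not, satisfies $r(\btheta)\le r_*(K)$.
\item If $|a_{ij}|<1$ for some pair with $\omega_i\ne\omega_j$, then there is no equilibrium at $K=K_*$, and the inequality in (b) is strict.
\end{enumerate}
\end{theorem}

\begin{theorem}[Dense networks]\label{thm:dense}
Let $\BA$ be a $\mu$-dense network with $1/2<\mu\le1$, and suppose that
\begin{equation}\label{eq:main}
(2\mu-1)K>K_* .
\end{equation}
Then~\eqref{model:net} has a stable equilibrium $\btheta$ whose phases lie in an open half circle and which satisfies
\begin{equation}\label{eq:order}
r_*\bigl((2\mu-1)K\bigr)\le r(\btheta)\le r_*(K).
\end{equation}
Moreover, the in-phase states have a convex neighborhood, depending only on $\bomega$ and $\mu$, from which every solution converges to an equilibrium satisfying~\eqref{eq:order}. Neither in~\eqref{eq:main} nor in~\eqref{eq:order} can $2\mu-1$ be replaced by a larger number depending only on $\mu$.
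\end{theorem}

Together, the two theorems give, for every $\mu$-dense network with $\mu>1/2$,
\begin{equation}\label{eq:sandwich}
K_*(\bomega)\le K_c(\BA,\bomega)\le\frac{K_*(\bomega)}{2\mu-1}.
\end{equation}

\begin{remark}
By Sard's theorem, almost every point of $\CH$ is a regular value of $\BF_{\BA}:\CH\to\CH$. When $\bomega/K$ is a regular value, every stable equilibrium is exponentially stable. We do not prove exponential stability on the remaining null set, and we make no claim about uniqueness.
\end{remark}

Theorem~\ref{thm:opt} says that deleting edges from the complete graph never helps. The next theorem identifies all connected networks with this property.

\begin{theorem}[Braess's paradox]\label{thm:braess}
Let $\BA$ be a connected network.
\begin{enumerate}[(a)]
\item If every block is complete, then $K_c(\BA,\bomega)\le K_c(\BA',\bomega)$ for every $\bomega$ and every network $\BA'$ obtained from $\BA$ by deleting edges.
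\item Let $e$ be an edge whose block contains a third vertex adjacent to exactly one endpoint of $e$. Let $\BA'$ be obtained by deleting $e$. Then $K_c(\BA',\bomega)<K_c(\BA,\bomega)$ for all $\bomega$ in a nonempty open subset of $\CH$.
\end{enumerate}
Every incomplete block contains an edge as in (b). Hence the conclusion of (a) holds if and only if every block is complete.
\end{theorem}

Three special cases show how these results relate to earlier ones.

\begin{enumerate}[(i)]
\item Nearly complete networks:

Since $K_*\le\omega_{\max}-\omega_{\min}$, condition~\eqref{eq:ling} implies~\eqref{eq:main}. By~\eqref{eq:sandwich}, the ratio $K_c/K_*$ tends to $1$ as $\mu\to1$, uniformly in $n$, in the network and in the frequencies.

\item Strong coupling:

For large $K$, the leading term of $1-r$ is given by the linearized model and is a spectral quantity~\cite{STS14}. To that order,~\eqref{eq:order} expresses the familiar fact that the nonzero Laplacian eigenvalues of a $\mu$-dense network lie in $[(2\mu-1)n,n]$. Theorem~\ref{thm:dense} shows that the same constants hold in the nonlinear model throughout the range~\eqref{eq:main}.

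\item Braess's paradox on dense networks:

A network of minimum degree at least $n/2$ consists of a single block. Among such networks, only the complete graph is immune to the paradox. For $n\ge4$, one missing edge is already enough to produce it. Its size, however, is limited by~\eqref{eq:sandwich}: no rewiring of a $\mu$-dense network can bring the critical coupling below $2\mu-1$ times its original value.
\end{enumerate}

\section{Examples}\label{s:examples}

The examples below are computed by hand. The first proves the sharpness statement of Theorem~\ref{thm:dense}.

\subsection{Frequency synchronization on two coupled cliques}\label{ss:cliques}

Let $n=2m$ and $1\le d\le m$. Join two cliques of size $m$ by a $d$-regular bipartite graph. This network is $\mu$-dense with $2\mu-1=d/m$. Let $\omega_i=1$ on the first clique and $\omega_i=-1$ on the second. Then~\eqref{def:Kstar} and~\eqref{def:rstar} give
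\[
K_*=2,\qquad r_*(K)^2=\tfrac12\Bigl(1+\sqrt{1-4/K^2}\Bigr).
\]
Let $\btheta$ be any equilibrium, and let a bar denote the average over the $md$ edges $(i,j)$ from the first clique to the second. Summing the equilibrium equations over the first clique gives
\[
\overline{\sin(\theta_i-\theta_j)}=\frac{2}{(2\mu-1)K}.
\]
Hence $(2\mu-1)K\ge K_*$. Every vertex lies on exactly $d$ of these edges, so $r(\btheta)$ is the modulus of the average of $(e^{\mi\theta_i}+e^{\mi\theta_j})/2$. Therefore
\[
r(\btheta)^2\le\frac{1+\overline{\cos(\theta_i-\theta_j)}}2\le\frac12\left(1+\sqrt{1-\frac{4}{(2\mu-1)^2K^2}}\right)=r_*\bigl((2\mu-1)K\bigr)^2 .
\]
Thus the upper bound in~\eqref{eq:sandwich} and the lower bound in~\eqref{eq:order} are both attained. Every rational $\mu\in(1/2,1]$ occurs in this family. Sharpness for irrational $\mu$ follows by approximation from above.

\subsection{Frequency synchronization with equally spaced frequencies}

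Let the $\omega_i$ be equally spaced in $[-1,1]$ and assigned to the vertices in any order. With $u=1/\sin a$, the reciprocal of the ratio in~\eqref{def:Kstar} converges uniformly to $(a+\sin a\cos a)/2$ as $n\to\infty$. This gives the classical limit $K_*\to4/\pi$~\cite{Erm85}. Table~\ref{tab} lists the resulting guarantees. The condition in its first row also yields uniqueness of the stable state. By Theorem~\ref{thm:opt}, no network can exceed $\pi/4\approx0.785$ in this limit.

\begin{table}[h!]
\centering
\begin{tabular}{llcccc}
\hline
Source & Bound & $\mu=0.6$ & $\mu=0.8$ & $\mu=0.9$ & $\mu=1$\\
\hline
\cite[Theorem 2.1]{Ling20} & $\sqrt{\mu-3/4}+\mu-1$ & -- & $0.024$ & $0.287$ & $0.500$\\
Condition~\eqref{eq:ling} & $(2\mu-1)/2$ & $0.100$ & $0.300$ & $0.400$ & $0.500$\\
Theorem~\ref{thm:dense} & $(2\mu-1)\pi/4$ & $0.157$ & $0.471$ & $0.628$ & $0.785$\\
\hline
\end{tabular}
\caption{Values of $\|\bomega\|_\infty/K$ below which every $\mu$-dense network is guaranteed a stable equilibrium, for equally spaced frequencies and $n\to\infty$.}
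\label{tab}
\end{table}

\subsection{Braess's paradox with four oscillators}\label{ss:four}

Take $n=K=4$ and $\bomega=(1,1,0,-2)$. On the network with edges $13$, $23$, $24$, $34$, the state $(0,-\pi/2,-\pi/2,-\pi)$ is an equilibrium. Now add the edge $12$. The equation at vertex $4$ forces $\theta_2\equiv\theta_3\equiv\theta_4+\pi/2$ modulo $2\pi$. Vertices $2$ and $3$ then have equal coupling terms but different frequencies, so there is no equilibrium. Adding the last edge $14$ restores locking, by Theorem~\ref{thm:opt}. The proof of Theorem~\ref{thm:braess}(b) extends this mechanism to arbitrary graphs.

\section{Proofs}\label{s:proofs}

\subsection{Characterization of the all-to-all equilibrium}

For $\bnu\in\CH$ and $r\ge\|\bnu\|_\infty$, define
\[
\Psi(r,\bnu):=\frac1n\sum_{i=1}^n\sqrt{r^2-\nu_i^2}-r^2 .
\]
Let $\CF$ be the set of $\bnu\in\CH$ such that $\Psi(r,\bnu)\ge0$ for some $r$, and let $R(\bnu)$ be the largest such $r$. It exists because $\Psi\le r-r^2$. The following lemma collects known facts~\cite{AR04,BDP12,MS05,VM08}. We include a short proof.

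\begin{lemma}\label{lem:all}
\begin{enumerate}[(a)]
\item The function $\Psi$ is jointly concave, the set $\CF$ is convex, and $R$ is concave on $\CF$.
\item Let $\bnu\in\CF$ and $R=R(\bnu)$. Then $R>\|\bnu\|_\infty$ and $\Psi(R,\bnu)=0$. Put $\alpha_i:=\arcsin(\nu_i/R)\in(-\frac\pi2,\frac\pi2)$ and $W:=\frac1n\sum_i\sec\alpha_i$. Then
\[
\frac1n\sum_je^{\mi\alpha_j}=R,\qquad\BF(\balpha)=\bnu,\qquad W\le2R,\qquad R^2\ge\frac12 .
\]
\item The vector $\bnu=\bomega/K$ lies in $\CF$ if and only if $K\ge K_*$, and then $R(\bnu)=r_*(K)$. If $K=K_*$, then $W=2R$. If $K>K_*$, then $\balpha$ is an exponentially stable equilibrium of~\eqref{model:all}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $\sqrt{r^2-\nu_i^2}$ is the geometric mean of $r-\nu_i$ and $r+\nu_i$, so it is concave. Hence $\Psi$ is concave and $\{(r,\bnu):\Psi\ge0\}$ is convex. The claims about $\CF$ and $R$ follow.

(b) We have $R(0)=1$. If $\bnu\ne0$, then $\partial_r\Psi\to+\infty$ as $r\downarrow\|\bnu\|_\infty$. In both cases $R>\|\bnu\|_\infty$, and maximality of $R$ gives $\Psi(R,\bnu)=0$. This equation says that $\frac1n\sum_i\cos\alpha_i=R$, while $\bnu\in\CH$ says that $\sum_i\sin\alpha_i=0$. Hence $(\BF(\balpha))_i=R\sin\alpha_i=\nu_i$. Maximality also gives $W-2R=\partial_r\Psi(R,\bnu)\le0$. By Cauchy--Schwarz $WR\ge1$, so $2R^2\ge1$.

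(c) For $u>\|\bomega\|_\infty$, let $h(u)$ be the ratio in~\eqref{def:Kstar}. It decreases near the left endpoint and tends to infinity with $u$, so its minimum is attained. The number $\Psi(u/K,\bomega/K)$ has the same sign as $K-h(u)$. Together with (b), this proves the first statement. If $K=K_*$, then $\Psi(\cdot,\bnu)\le0$, so $R$ is an interior maximizer and $W=2R$. If $K>K_*$, then $\Psi(\cdot,\bnu)$ is positive somewhere to the left of $R$, and concavity gives $W<2R$.

In the last case, take a nonconstant $\bz$ and add a multiple of $\bone$ so that $\sum_iz_i\cos\alpha_i=0$. This leaves~\eqref{def:J} unchanged. On the complete graph that form equals
\[
nR\sum_iz_i^2\cos\alpha_i-\Bigl(\sum_iz_i\sin\alpha_i\Bigr)^2\ \ge\ n(2R-W)\sum_iz_i^2\cos\alpha_i>0,
\]
by Cauchy--Schwarz and the identity $\sum_i\sin^2\alpha_i/\cos\alpha_i=n(W-R)$.
\end{proof}

\subsection{Optimality of all-to-all coupling}

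We test the equations of an arbitrary network against a vector built from the all-to-all equilibrium. The estimate rests on a weighted form of the rank-two trace inequality used in~\cite{Ling20,LXB19}.

Fix a nonzero $\bnu\in\CF$, and let $R$, $W$, $\balpha$ be as in Lemma~\ref{lem:all}. Put $x_i:=\tan\alpha_i$ and $w_i:=\sec\alpha_i$. For $\btheta\in\RR^n$, let $\bq_i:=(\cos\theta_i,\sin\theta_i)^\top$ and
\[
\BM(\btheta):=\frac1n\sum_{i=1}^nw_i\bq_i\bq_i^\top,\qquad
D(\btheta):=\det\BM(\btheta)=\frac1{n^2}\sum_{i<j}w_iw_j\sin^2(\theta_i-\theta_j).
\]
The last equality is the Cauchy--Binet formula.

\begin{lemma}\label{lem:det}
\begin{enumerate}[(a)]
\item We have $\frac1n\lag\bx,\bnu\rag=D(\balpha)=R(W-R)>0$.
\item For each symmetric $\BA$ with entries in $[-1,1]$ there is $\kappa\in[0,1]$ such that
\[
\frac1n\lag\bx,\BF_{\BA}(\btheta)\rag\le\sqrt{\kappa\,D(\balpha)D(\btheta)}\qquad\text{for all }\btheta.
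\]
One can take $\kappa<1$ if $|a_{ij}|<1$ for some pair with $\nu_i\ne\nu_j$.
\item The larger eigenvalue $\lambda$ of $\BM(\btheta)$ satisfies $\lambda\ge W/2$, $D(\btheta)=\lambda(W-\lambda)$, and $r(\btheta)^2\le R\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\frac1n\lag\bx,\bnu\rag=\frac Rn\sum_i\sin^2\alpha_i/\cos\alpha_i=R(W-R)$, which is positive because $\bnu\ne0$. The off-diagonal entry of $\BM(\balpha)$ is $\frac1n\sum_i\sin\alpha_i=0$, and its diagonal entries are $R$ and $W-R$.

(b) The key identity is $x_i-x_j=w_iw_j\sin(\alpha_i-\alpha_j)$. Since $\BA$ is symmetric,
\begin{align*}
\frac1n\lag\bx,\BF_{\BA}(\btheta)\rag&=\frac1{n^2}\sum_{i<j}a_{ij}(x_i-x_j)\sin(\theta_i-\theta_j)\\
&=\frac1{n^2}\sum_{i<j}w_iw_j\,a_{ij}\sin(\alpha_i-\alpha_j)\sin(\theta_i-\theta_j).
\end{align*}
Cauchy--Schwarz with the weights $w_iw_j$ gives the inequality with
\[
\kappa:=\frac{\sum_{i<j}a_{ij}^2\,w_iw_j\sin^2(\alpha_i-\alpha_j)}{\sum_{i<j}w_iw_j\sin^2(\alpha_i-\alpha_j)}\le1 .
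\]
If $\nu_i\ne\nu_j$, then $0<|\alpha_i-\alpha_j|<\pi$, so this pair has positive weight in the denominator. This proves the second claim.

(c) The first two statements hold because $\BM(\btheta)$ has trace $W$. Write $\frac1n\sum_je^{\mi\theta_j}=r(\btheta)e^{\mi\psi}$. Then
\[
r(\btheta)^2=\Bigl(\frac1n\sum_i\cos(\theta_i-\psi)\Bigr)^2\le\Bigl(\frac1n\sum_i\frac1{w_i}\Bigr)\Bigl(\frac1n\sum_iw_i\cos^2(\theta_i-\psi)\Bigr).
\]
The first factor equals $R$. The second is the quadratic form of $\BM(\btheta)$ at the unit vector $(\cos\psi,\sin\psi)^\top$, so it is at most $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For (a), take $\bnu=\bomega/K_*$. Then $W=2R$, and Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:Dmax}
D(\btheta)\le W^2/4=R^2=D(\balpha)\qquad\text{for all }\btheta.
\end{equation}
Consequently, along any solution and for almost every $t$,
\[
\frac{d}{dt}\lag\bx,\btheta\rag=K_*\lag\bx,\bnu\rag-K\lag\bx,\BF_{\BA(t)}(\btheta)\rag\ge n(K_*-K)R^2>0 .
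\]
The mean phase $\bar\theta$ is conserved, and
\[
\lag\bx,\btheta\rag\le\bar\theta\sum_ix_i+\max_{i,j}(\theta_i-\theta_j)\sum_i|x_i|.
\]
So the largest phase difference grows at least linearly.

For (b) and (c), take $\bnu=\bomega/K$, and let $\BF_{\BA}(\btheta)=\bnu$. Lemma~\ref{lem:det}(a,b) gives $0<D(\balpha)\le\kappa D(\btheta)$. Hence
\[
R(W-R)\le\lambda(W-\lambda),
\]
with strict inequality if $\kappa<1$. The function $s\mapsto s(W-s)$ is strictly decreasing on $[W/2,\infty)$, which contains both $R$ and $\lambda$. Therefore $\lambda\le R$ and $r(\btheta)\le\sqrt{R\lambda}\le R=r_*(K)$, again strictly if $\kappa<1$. Finally, if $K=K_*$ and $\kappa<1$, then $D(\btheta)>D(\balpha)$, which contradicts~\eqref{eq:Dmax}.
\end{proof}

\subsection{Existence of an equilibrium within a permutohedron}

The arguments of~\cite{DB11,Ling20} trap the solution by controlling the difference between the largest and the smallest phase. We control the sum of the $k$ largest phases for every $k$, in the spirit of Talenti's rearrangement method for elliptic equations~\cite{Tal76}.

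Throughout this subsection we assume the hypotheses of Theorem~\ref{thm:dense}. Put
\[
\tau:=2\mu-1,\qquad\beta:=1-\mu,\qquad\text{so that }\tau+2\beta=1 .
\]
Let $\BB=(b_{ij})$ be the adjacency matrix of the complement graph. Then $\BF=\BF_{\BA}+\BF_{\BB}$, and the row sums of $\BB$ are at most $\beta n$. For a set $S$ of $k$ vertices, counting the missing edges from either side of the cut gives
\begin{equation}\label{eq:loss}
\Bigl|\sum_{i\in S}(\BF_{\BB}(\btheta))_i\Bigr|\le\frac1n\sum_{i\in S,\,j\notin S}b_{ij}\le\beta\min(k,n-k).
\end{equation}

Label the vertices so that $\omega_1\ge\dots\ge\omega_n$. Then $\Omega_k:=\sum_{i\le k}\omega_i>0$ for $1\le k\le n-1$. Let $\sigma_i:=\operatorname{sign}(n+1-2i)$. We have $\bsigma\in\CH$ and $\Psi(1/\sqrt2,\bsigma/2)\ge0$, so $\bsigma/2\in\CF$. By convexity,
\[
\bet:=\tau\,\frac{\bomega}{K_*}+2\beta\,\frac{\bsigma}2\in\CF .
\]
The entries of $\bet$ are nonincreasing, and
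\begin{equation}\label{eq:eta}
\sum_{i\le k}\eta_i=\frac{\tau\,\Omega_k}{K_*}+\beta\min(k,n-k)>0,\qquad1\le k\le n-1 .
\end{equation}
The second term here matches the loss in~\eqref{eq:loss}. Let $\rho:=R(\bet)$ and $\gamma_i:=\arcsin(\eta_i/\rho)$. By Lemma~\ref{lem:all}, $\BF(\bgamma)=\bet$ and $\frac\pi2>\gamma_1\ge\dots\ge\gamma_n>-\frac\pi2$. Our trapping region is the permutohedron
\[
\CP:=\{\btheta\in\RR^n:\btheta\prec\bgamma\}.
\]
It is the compact convex subset of the hyperplane $\sum_i\theta_i=\sum_i\gamma_i$ defined by the constraints
\begin{equation}\label{eq:facet}
\sum_{i\in S}\theta_i\le\sum_{i\le|S|}\gamma_i,\qquad1\le|S|\le n-1 .
\end{equation}
Since $\bgamma$ is not constant, the constant vector in this hyperplane satisfies all the constraints strictly.

\begin{lemma}\label{lem:trap}
If $\btheta\in\CP$ and~\eqref{eq:facet} is an equality for $S$, then $\sum_{i\in S}\dot\theta_i<0$ at $\btheta$. Consequently, $\CP$ is forward invariant and has no equilibrium on its relative boundary.
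\end{lemma}

\begin{proof}
Let $k=|S|$. Applying~\eqref{eq:facet} to the subsets and to the supersets of $S$ gives
\[
(\theta_i)_{i\in S}\prec(\gamma_1,\dots,\gamma_k),\qquad(\theta_j)_{j\notin S}\prec(\gamma_{k+1},\dots,\gamma_n).
\]
In particular, $\theta_i\in[\gamma_k,\gamma_1]$ for $i\in S$ and $\theta_j\in[\gamma_n,\gamma_{k+1}]$ for $j\notin S$. For $(s,t)$ in the product of these intervals we have $0\le s-t<\pi$, so $\sin(s-t)$ is concave in each variable. We apply~\eqref{eq:karamata} first in $s$ and then in $t$:
\[
\sum_{i\in S}(\BF(\btheta))_i=\frac1n\sum_{i\in S,\,j\notin S}\sin(\theta_i-\theta_j)\ge\frac1n\sum_{i\le k<j}\sin(\gamma_i-\gamma_j)=\sum_{i\le k}\eta_i .
\]
By~\eqref{eq:loss} and~\eqref{eq:eta}, it follows that $\sum_{i\in S}(\BF_{\BA}(\btheta))_i\ge\tau\Omega_k/K_*$. Since $\sum_{i\in S}\omega_i\le\Omega_k$, hypothesis~\eqref{eq:main} gives
\[
\sum_{i\in S}\dot\theta_i\le\Omega_k\Bigl(1-\frac{\tau K}{K_*}\Bigr)<0 .
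\]
The sum of all phases is conserved. So a solution that lies in $\CP$ at some time remains there for a short time afterwards. As $\CP$ is closed, it remains there forever.
\end{proof}

Karamata's inequality gives $r(\btheta)\ge\rho$ on $\CP$, a bound that does not depend on $K$. The next lemma improves it to the sharp bound at equilibria.

\begin{lemma}\label{lem:order}
Every equilibrium $\btheta\in\CP$ of~\eqref{model:net} satisfies $r(\btheta)\ge r_*(\tau K)$.
\end{lemma}

\begin{proof}
Write $\frac1n\sum_je^{\mi\theta_j}=re^{\mi\psi}$ and
\[
\bxi:=\BF(\btheta)=\frac{\bomega}K+\BF_{\BB}(\btheta),\qquad\text{so that }\xi_i=r\sin(\theta_i-\psi).
\]

{\bf Step 1: $r=R(\bxi)$.} By~\eqref{eq:main},~\eqref{eq:loss} and~\eqref{eq:eta}, we have $\sum_{i\in S}\xi_i<\sum_{i\le|S|}\eta_i$ for every nonempty proper subset $S$. Hence $\bxi\prec t\bet$ for some $t\in(0,1)$. This gives $\|\bxi\|_\infty<\rho$ and, by~\eqref{eq:karamata},
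\begin{equation}\label{eq:psipos}
\Psi(\rho,\bxi)\ge\Psi(\rho,t\bet)>\Psi(\rho,\bet)=0 .
\end{equation}
The cosine is concave on $[-\frac\pi2,\frac\pi2]$ and $\btheta\prec\bgamma$, so
\[
r\cos\psi=\frac1n\sum_i\cos\theta_i\ge\frac1n\sum_i\cos\gamma_i=\rho .
\]
Thus $r\ge\rho\ge1/\sqrt2$, and we may take $|\psi|<\pi/2$.

Suppose that $|\theta_i-\psi|\ge\pi/2$ for some $i$. Since also $|\theta_i-\psi|<\pi/2+|\psi|$, we would get $|\xi_i|\ge r\cos\psi\ge\rho$, which is false. Therefore $r\cos(\theta_i-\psi)=\sqrt{r^2-\xi_i^2}$ for all $i$. Averaging over $i$ gives $\Psi(r,\bxi)=0$. By~\eqref{eq:psipos} and concavity, $\Psi(\cdot,\bxi)$ is negative to the right of $r$. Hence $r=R(\bxi)$.

If $\beta=0$, then $\bxi=\bomega/K$ and the proof is complete. Assume from now on that $\beta>0$, and put $\bff:=\BF_{\BB}(\btheta)/(2\beta)\in\CH$.

{\bf Step 2: $\bff\in\CF$ and $R(\bff)\ge r$.} Let $p_{ij}:=b_{ij}/(\beta n)$ for $i\ne j$, and let $p_{ii}:=1-\sum_{j\ne i}p_{ij}\ge0$. The matrix $(p_{ij})$ is symmetric and doubly stochastic. Define real numbers $g_i$ by
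\[
g_i+\mi f_i=\frac12\sum_jp_{ij}e^{\mi(\theta_i-\theta_j)},
\]
and let $\bar g$ be their average. Then $f_i^2+g_i^2\le1/4$, so $\|\bff\|_\infty<r$. By Jensen's inequality,
\[
4r^2=\Bigl|\frac1n\sum_{i,j}p_{ij}\bigl(e^{\mi\theta_i}+e^{\mi\theta_j}\bigr)\Bigr|^2\le\frac1n\sum_{i,j}p_{ij}\bigl(2+2\cos(\theta_i-\theta_j)\bigr)=2+4\bar g .
\]
So $\bar g\ge r^2-\frac12\ge0$. The function $s\mapsto\sqrt{r^2-1/4+s^2}$ is convex on $\RR$ and increasing on $[0,\infty)$. Therefore
\[
\frac1n\sum_i\sqrt{r^2-f_i^2}\ge\frac1n\sum_i\sqrt{r^2-\tfrac14+g_i^2}\ge\sqrt{r^2-\tfrac14+\bigl(r^2-\tfrac12\bigr)^2}=r^2 .
\]
This says that $\Psi(r,\bff)\ge0$, as required.

{\bf Step 3.} The vector $\bxi=\tau\cdot\frac{\bomega}{\tau K}+(1-\tau)\bff$ is a convex combination of two points of $\CF$. Since $R$ is concave,
\[
r=R(\bxi)\ge\tau\,r_*(\tau K)+(1-\tau)\,r .
\]
As $\tau>0$, we conclude that $r\ge r_*(\tau K)$.
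\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $\btheta$ minimize $E$ over $\CP$. The solution starting at $\btheta$ stays in $\CP$, and $\frac d{dt}E=-\|\nabla E\|^2$ along it. Hence $\btheta$ is an equilibrium. By Lemma~\ref{lem:trap} it lies in the relative interior of $\CP$. Since $E$ is invariant under translation along $\bone$, the point $\btheta$ is a local minimizer of $E$ on $\RR^n$, so it is stable. Its phases lie in $[\gamma_n,\gamma_1]\subset(-\frac\pi2,\frac\pi2)$. The bounds~\eqref{eq:order} hold at every equilibrium in $\CP$, by Lemma~\ref{lem:order} and Theorem~\ref{thm:opt}(b).

The set $\CP+\RR\bone$ is a convex neighborhood of the in-phase states, and its definition involves only $\bomega$ and $\mu$. A solution starting there stays in a translate of $\CP$. By \L ojasiewicz's theorem~\cite{Loj84}, every bounded solution of the gradient flow of a real analytic function converges to a critical point. The limit is a rotation of an equilibrium in $\CP$, so it satisfies~\eqref{eq:order}. Sharpness was proved in Section~\ref{ss:cliques}.
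\end{proof}

\subsection{Characterization of the networks immune to Braess's paradox}

Let $e=\{o,c\}$ and $\BA'$ be as in Theorem~\ref{thm:braess}(b). Name the endpoints so that the block of $e$ contains a vertex $v\ne o$ adjacent to $c$ but not to $o$. Let $N$ be the set of neighbors of $o$, and let the \emph{level} $\ell(i)$ be the distance from $o$ to $i$. Both are taken in $\BA$.

The block of $e$ has no cut vertex, so it contains a path from $v$ to $o$ that avoids $c$. In particular, $\BA'$ is connected. Stopping this path at its first vertex in $N$, we obtain a path
\begin{equation}\label{eq:path}
v=v_1,\dots,v_s,\,c'\qquad\text{with }c'\in N\setminus\{c\}\text{ and }\ell(v_j)\ge2\text{ for all }j .
\end{equation}
Define
\[
\theta_i^0:=-\frac\pi2\,\ell(i),\qquad\bomega^0:=n\BF_{\BA'}(\btheta^0).
\]
Thus $\btheta^0$ is an equilibrium on $\BA'$ for the frequencies $\bomega^0$ and the coupling $K=n$.

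\begin{lemma}\label{lem:braess}
There are no $K\in[0,n]$ and $\btheta\in\RR^n$ such that $K\BF_{\BA}(\btheta)=\bomega^0$ and $\BJ_{\BA}(\btheta)\succeq0$.
\end{lemma}

\begin{proof}
Suppose that $K\BF_{\BA}(\btheta)=\bomega^0$ with $0\le K\le n$. After a rotation, we may write $\btheta\equiv\btheta^0+\bphi$ modulo $2\pi$, with $\phi_o=0$ and $\phi_i\in(-\pi,\pi]$. We will show that $\bphi^\top\BJ_{\BA}(\btheta)\bphi<0$.

{\bf Step 1: the cuts between levels are saturated.} For $k\ge1$, the networks $\BA$ and $\BA'$ have the same edges between levels $k$ and $k+1$. The sum of $\omega_i^0$ over $\{i:\ell(i)\le k\}$ equals the number of these edges. By the equilibrium equations, it also equals $K/n$ times the sum of $\sin(\theta_i-\theta_j)$ over them, where $\ell(i)=k$ and $\ell(j)=k+1$. For $k=1$ there is at least one such edge, namely $\{c,v\}$. Hence $K=n$, and all these sines equal $1$. In other words,
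\begin{equation}\label{eq:rigid}
\phi_i=\phi_j\quad\text{whenever }a_{ij}=1\text{ and }\ell(j)=\ell(i)+1\ge2 .
\end{equation}
Following shortest paths towards $o$, we see that every value $\phi_i$ with $i\ne o$ is also taken on $N$.

For $j\in N$ we have $\sin(\theta_o-\theta_j)=\cos\phi_j$. Since $\omega_o^0=|N|-1$, the equation at $o$ reads
\begin{equation}\label{eq:root}
\sum_{j\in N}(1-\cos\phi_j)=1 .
\end{equation}
So $|\phi_j|\le\pi/2$ on $N$, with equality for at most one $j$. It follows that $|\phi_i|\le\pi/2$ and $|\phi_i-\phi_j|<\pi$ for all $i$ and $j$.

Now let $i\ne o$. Each edge in~\eqref{eq:rigid} contributes equally to $n\BF_{\BA}(\btheta)$ and to $\bomega^0$, and edges within a level contribute nothing to $\bomega^0$. The equation at $i$ therefore becomes
\begin{equation}\label{eq:rest}
\sum_{j\ne o}a_{ij}\sin(\phi_i-\phi_j)=
\begin{cases}
\cos\phi_i,&i=c,\\
\cos\phi_i-1,&i\in N\setminus\{c\},\\
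0,&\ell(i)\ge2 .
\end{cases}
\end{equation}

{\bf Step 2: a maximum principle.} Let $m:=\max_{i\ne o}\phi_i$. Suppose that $\phi_i=m$ for some $i\notin\{o,c\}$. Every term on the left of~\eqref{eq:rest} is then nonnegative, while the right side is nonpositive. Hence $\phi_j=m$ for every neighbor $j\ne o$ of $i$. If moreover $i\in N$, then $\cos m=1$, so $m=0$.

The maximum is attained on $N$. If it is attained at $c$, then it is attained at $v$ by~\eqref{eq:rigid}, and the previous paragraph carries it along the path~\eqref{eq:path} to $c'$. So in every case it is attained on $N\setminus\{c\}$, and $m=0$. Thus $y_i:=-\phi_i\in[0,\pi/2]$ for all $i$.

{\bf Step 3: a direction of instability.} Let $\sum'$ denote summation over the edges $\{i,j\}$ that do not contain $o$. Multiplying~\eqref{eq:rest} by $\phi_i$ and summing over $i\ne o$ gives
\[
{\sum}'(\phi_i-\phi_j)\sin(\phi_i-\phi_j)=\phi_c+\sum_{j\in N}y_j(1-\cos y_j)\le\sum_{j\in N}y_j(1-\cos y_j).
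\]
For $j\in N$ we have $\cos(\theta_o-\theta_j)=-\sin y_j$. Using~\eqref{def:J},~\eqref{eq:rigid} and the inequality $t^2\cos t\le t\sin t$ for $|t|\le\pi/2$, we obtain
\begin{align*}
\bphi^\top\BJ_{\BA}(\btheta)\bphi&={\sum}'(\phi_i-\phi_j)^2\cos(\phi_i-\phi_j)-\sum_{j\in N}y_j^2\sin y_j\\
&\le\sum_{j\in N}y_j\bigl(1-\cos y_j-y_j\sin y_j\bigr).
\end{align*}
For $0<y\le\pi/2$ we have $1-\cos y=\int_0^y\sin t\,dt<y\sin y$. By~\eqref{eq:root}, some $y_j$ with $j\in N$ is positive. The last sum is therefore negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:braess}]
(a) We split the problem at the cut vertices, as in~\cite{DT13}. Suppose that $\BA'$ has an equilibrium $\btheta'$ at coupling $K'$, and let $K>K'$. It suffices to find a stable equilibrium on $\BA$ at coupling $K$. For each block $C$ of $\BA$, define
\[
\omega_i^C:=\frac{K'}n\sum_{j\in C}a'_{ij}\sin(\theta'_i-\theta'_j)\quad\text{for }i\in C,
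\]
and $\omega_i^C:=0$ otherwise. Each $\bomega^C$ has zero sum. Every edge lies in exactly one block, so $\bomega=\sum_C\bomega^C$.

Regard $C$ as a system of $|C|$ oscillators with frequencies $\bomega^C$. With the edges of $\BA'$, it has an equilibrium at coupling $K'|C|/n$. If $\bomega^C\ne0$, Theorem~\ref{thm:opt}(a) shows that its all-to-all critical coupling is at most $K'|C|/n$. By Lemma~\ref{lem:all}(c), the complete graph on $C$ then has an exponentially stable equilibrium $\balpha^C$ at coupling $K|C|/n$. If $\bomega^C=0$, take $\balpha^C$ constant.

The blocks and cut vertices form a tree, so we can rotate the $\balpha^C$ to agree at the cut vertices. The resulting state satisfies $K\BF_{\BA}(\btheta)=\sum_C\bomega^C=\bomega$. The form~\eqref{def:J} at this state is the sum of the forms of the blocks. It is nonnegative, and it vanishes only on vectors that are constant on every block, hence constant. So the state is exponentially stable.

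(b) By periodicity, the set
\[
Z:=\{K\BF_{\BA}(\btheta):\ 0\le K\le n,\ \BJ_{\BA}(\btheta)\succeq0\}
\]
is compact. It contains every $\bomega$ with $K_c(\BA,\bomega)\le n$, as we see by taking a limit on the torus of stable equilibria at couplings tending to $K_c(\BA,\bomega)$. By Lemma~\ref{lem:braess}, $\bomega^0\notin Z$. Fix $\varepsilon\in(0,1)$ so small that $\btheta^\varepsilon:=(1-\varepsilon)\btheta^0$ satisfies $n\BF_{\BA'}(\btheta^\varepsilon)\notin Z$.

In $\btheta^\varepsilon$, adjacent phases differ by less than $\pi/2$. As $\BA'$ is connected, $\BJ_{\BA'}(\btheta^\varepsilon)$ is positive definite on $\CH$. This matrix is the derivative of $n\BF_{\BA'}$ at $\btheta^\varepsilon$. By the inverse function theorem, every $\bomega\in\CH$ close enough to $n\BF_{\BA'}(\btheta^\varepsilon)$ has an exponentially stable equilibrium on $\BA'$ at $K=n$, and it also lies outside $Z$. For all such $\bomega$,
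\[
K_c(\BA',\bomega)\le n<K_c(\BA,\bomega).
\]

Finally, an incomplete block contains two vertices at distance two within the block. Either edge of a shortest path between them satisfies the hypothesis of (b).
\end{proof}

\end{document}
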